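# Nonparametric function estimation on a half-line under noise with spectral gaps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate, on a bounded interval, a curve with a finite left endpoint and Sobolev smoothness $\beta$, from data on its convolution with a known error distribution. Delaigle and Meister (2011) showed that periodic isolated zeros of the characteristic function $\varphi$ of the error do not affect the classical rate $n^{-r}$, where $r=2\beta/(2\beta+2\alpha+1)$ and $\alpha$ is the order of decay of $\varphi$. We prove that this rate is attained whenever $|\varphi(t)|\ge c(1+|t|)^{-\alpha}$ on a set of lower uniform density greater than $r$, even if $\varphi$ vanishes everywhere else. The threshold $r$ is sharp. For supersmooth errors of order $\alpha>1$ we obtain the rate $(\log n)^{-\beta(1+1/\alpha)}$, which is faster than the classical one, and every error distribution allows the rate $(\log n)^{-\beta}$. When the data are only assumed to estimate the Fourier transform of the convolution with a given mean squared error, we find the exact minimax risk for every error distribution. Lower bounds are also proved for the white noise model and, under additional conditions on the errors, for density deconvolution.

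**Keywords:** deconvolution; measurement errors; minimax risk; outer function; spectral gap; supersmooth errors.

**AMS subject classification:** 62G07, 62G08, 62C20.

## 1 Introduction

Deconvolution estimators usually divide by the characteristic function of the measurement error, so its zeros are an obstacle. On the whole real line, isolated zeros can slow down estimation, and an interval of zeros destroys identifiability. Many variables of interest, however, are bounded below. For such targets, Delaigle and Meister (2011, Theorem 4.1) recovered the classical rate on bounded intervals, provided that the zeros are periodic and of bounded order.

We show that a finite left endpoint gives much more, with the same function class, loss and assumption on the data. The characteristic function may vanish on a positive fraction of all frequencies without any loss in rate, and we determine the critical fraction. For normal errors the classical rate $(\log n)^{-\beta}$ improves to $(\log n)^{-3\beta/2}$. These upper bounds require no tail condition on the target or on the error.

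Section 2 describes the estimators in the density case, and Section 3 applies them to regression. Section 4 gives the rates in the general deconvolution problem, together with a formula for the minimax risk in that problem. It also gives lower bounds for the white noise model and, under further conditions on the errors, for the density model. Proofs are in Section 5. The smoothness $\beta$ is treated as known throughout.

## 2 Density deconvolution

We observe an i.i.d. sample $W_j=X_j+\delta_j$, $j=1,\dots,n$. Here $X_j$ has an unknown density $f$, and $\delta_j$ is independent of $X_j$ with a known distribution $f_\delta$, which need not have a density. Write
$$g^{\rm ft}(t)=\int e^{itx}g(x)\,dx,\qquad \varphi(t)=Ee^{it\delta},\qquad \widehat\Phi(t)=\frac1n\sum_{j=1}^n e^{itW_j}.$$
We assume that $f$ vanishes to the left of a known point, which we take to be $0$ after a translation. For a fixed $b>0$ the loss is $\|\widehat f-f\|_b^2$, where $\|g\|_b^2=\int_0^b|g|^2$. The norm of $L_2(\mathbb R)$ is $\|\cdot\|$, and $|\Omega|$ is the Lebesgue measure of a set $\Omega$.

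### 2.1 Classical deconvolution

The kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990) inverts a damped version of $\widehat\Phi/\varphi$. If $|\varphi(t)|\asymp(1+|t|)^{-\alpha}$ and $f$ has smoothness $\beta$, its risk has order $n^{-r}$, where
$$r=\frac{2\beta}{2\beta+2\alpha+1}.$$
If $|\varphi(t)|\asymp\exp(-d|t|^\alpha)$, the order is $(\log n)^{-2\beta/\alpha}$. Under regularity conditions both rates are optimal for densities on the whole line (J. Fan, 1991, 1993).

### 2.2 Errors whose characteristic function has zeros

Devroye (1989) proved consistency when $\varphi\neq0$ almost everywhere. Hall and Meister (2007) and Meister (2008) derived rates for Fourier-oscillating errors, which in the ordinary smooth case satisfy
$$|\varphi(t)|\ge c\,|\sin(\pi t/\lambda)|^\nu(1+|t|)^{-\alpha}.\tag{2.1}$$
Groeneboom and Jongbloed (2003) used a left endpoint to handle uniform errors. Delaigle and Meister (2011) used it to obtain $n^{-r}$ under (2.1), and $(\log n)^{-2\beta/\alpha}$ under the supersmooth analogue of (2.1).

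Belomestny and Goldenshluger (2021) replaced the endpoint by moment conditions on $f$. They assume that $\varphi$ is analytic in a strip, with its zeros on finitely many arithmetic progressions. Goldenshluger and Kim (2021) found the pointwise rates for heavy-tailed $f$ in prototypical cases of that model. None of these results allows $\varphi$ to vanish on an interval. Meister (2007) does allow this, and obtains logarithmic rates for densities that are compactly supported or decay fast.

We ask for a lower bound on $|\varphi|$ only on a measurable set $\Omega$. With constants $c_1,d>0$, we assume either
$$|\varphi(t)|\ge c_1(1+|t|)^{-\alpha}\quad\text{for } t\in\Omega,\qquad\alpha\ge0,\tag{2.2}$$
or
$$|\varphi(t)|\ge c_1\exp(-d|t|^\alpha)\quad\text{for } t\in\Omega,\qquad\alpha>0.\tag{2.3}$$
The size of $\Omega$ is measured by its lower uniform density
$$D(\Omega)=\liminf_{l\to\infty}\ \inf_{t\in\mathbb R}\ \frac{|\Omega\cap[t,t+l]|}{l}.$$

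**Example 1.** Under (2.1), condition (2.2) holds on $\Omega=\{t:|\sin(\pi t/\lambda)|\ge\eta\}$ for every $\eta>0$, and $D(\Omega)\to1$ as $\eta\to0$.

**Example 2.** Let $0<\theta<1$, $\lambda>0$ and $\delta=U+V$, with $U$ and $V$ independent. Let $U$ have characteristic function $(1+t^2)^{-\alpha/2}$, and let
$$P(V=2\pi k/\lambda)=\frac\theta2\Big\{\frac{\sin(\pi k\theta/2)}{\pi k\theta/2}\Big\}^2,\qquad k\in\mathbb Z.$$
Then
$$\varphi(t)=(1+t^2)^{-\alpha/2}\Big(1-\frac{2\,{\rm dist}(t,\lambda\mathbb Z)}{\theta\lambda}\Big)_+ .$$
This function vanishes on a fraction $1-\theta$ of every period. Condition (2.2) holds on sets of density arbitrarily close to $\theta$.

### 2.3 Proposed estimation procedures

For a bounded function $G$, define the operator $M_G$ by $(M_Gg)^{\rm ft}=Gg^{\rm ft}$. For real $u$ with $\int|u(t)|(1+t^2)^{-1}dt<\infty$, define the outer function
$$O_u(z)=\exp\Big\{\frac1{\pi i}\int\Big(\frac1{t-z}-\frac t{1+t^2}\Big)u(t)\,dt\Big\},\qquad {\rm Im}\,z>0.$$
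Its boundary values have modulus $e^u$ almost everywhere, and
$$\log|O_u(t+iy)|=P_yu(t):=\frac1\pi\int\frac{y\,u(t')}{y^2+(t-t')^2}\,dt'.$$

**First estimator.** We follow the two-step plan of Delaigle and Meister (2011): estimate a filtered function $p=M_Gf$, and then recover $f$ from $p$. Their filter is fixed and cancels the zeros of $\varphi$. Ours depends on the bandwidth. It damps the frequencies outside $\Omega$, and compensates by amplifying those in $\Omega$.

Fix $0<\theta<D(\Omega)$ and a bandwidth $0<h<1$, and put
$$k_h(t)=\log^+\frac1{h(1+|t|)},\qquad u_h=\frac\beta\theta(1_\Omega-\theta)k_h,\qquad G=O_{u_h}.$$
With $\Omega_h=\{t\in\Omega:h(1+|t|)<1\}$, define
$$\widehat p(x)=\frac1{2\pi}\int_{\Omega_h}e^{-itx}G(t)\frac{\widehat\Phi(t)}{\varphi(t)}\,dt,\qquad \widehat f_1=M_{1/G}\big(\widehat p\,1_{[0,\infty)}\big).\tag{2.4}$$

**Second estimator.** For very smooth errors we also extrapolate beyond the largest usable frequency. Let $B_n$ be a bounded set of positive measure on which $|\varphi|$ is bounded below. Put
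$$u_n=\frac{\log n}8\,1_{B_n},\qquad \Psi(z)=O_{u_n}(z)(1-iz)^\beta,\qquad T_n^2=\frac{|B_n|\log n}{32\pi(b+1)}.$$
Let $\Gamma$ be the upper half of the circle $|z|=T_n$, run from $-T_n$ to $T_n$. Define
$$\widehat F(z)=\frac1{2\pi i}\int_{B_n}\frac{\Psi(t)\widehat\Phi(t)}{\varphi(t)(t-z)}\,dt,\qquad \widehat f_2(x)=\frac1{2\pi}\int_\Gamma e^{-izx}\frac{\widehat F(z)}{\Psi(z)}\,dz.\tag{2.5}$$

Both estimators are linear in the data. Taking real parts can only reduce their loss.

**Remark 1.** Recovering an analytic function from part of its boundary values with an outer weight is the method of Carleman, Goluzin and Krylov; see Aizenberg (1993). Lower bounds on $P_y1_\Omega$ are a standard tool in the Logvinenko–Sereda theorem; see Havin and Jöricke (1994). Complex inversion contours were used in deconvolution by Belomestny and Goldenshluger (2021). The threshold found below comes from letting the strength $k_h$ of the weight vary with the frequency.

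## 3 Errors-in-variables regression

Suppose that we observe i.i.d. pairs $(W_j,Y_j)$, where $\delta_j$ is independent of $(X_j,Y_j)$, $EY_j^2\le c_0$, and $g(x)=E(Y_j\mid X_j=x)$ is bounded. Then $n^{-1}\sum_jY_je^{itW_j}$ estimates $\varphi\cdot(gf)^{\rm ft}$ with mean squared error at most $c_0/n$. Using it in place of $\widehat\Phi$ gives an estimator $\widehat{gf}$ of $gf$.

For $\rho>0$ put $\widehat g=\widehat{gf}/\max(\widehat f,\rho)$, with real parts taken. Wherever $f\ge\rho$,
$$|\widehat g-g|\le\rho^{-1}\big(|\widehat{gf}-gf|+\|g\|_\infty|\widehat f-f|\big).$$
Hence the upper bounds of Section 4 hold for $\widehat g$ on $[0,b]\cap\{f\ge\rho\}$, provided that $f$ and $gf$ belong to the class $\mathcal F$ defined there.

## 4 Generalisation and asymptotic properties

### 4.1 Deconvolution in general

We use the framework of Delaigle and Meister (2011, Section 4.1). For $\beta,C>0$, let $\Lambda(t)=1+|t|^{2\beta}$ and
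$$\mathcal F=\Big\{\text{real } f\in L_2(\mathbb R):\ f=0\text{ on }(-\infty,0),\ \int|f^{\rm ft}|^2\Lambda\le C\Big\}.$$
The data provide a jointly measurable random function $\widehat\Phi$ such that
$$E\big|\widehat\Phi(t)-\varphi(t)f^{\rm ft}(t)\big|^2\le\varepsilon^2:=c_0/n\quad\text{for almost all }t,\tag{4.1}$$
where $c_0>0$ is a constant. In density deconvolution this holds with $c_0=1$.

The *maximal risk* of an estimator is the supremum of $E\|\widehat f-f\|_b^2$ over all $f\in\mathcal F$ and all laws of $\widehat\Phi$ satisfying (4.1). Its infimum over estimators is denoted by $R_n$.

**Theorem 4.1** (Ordinary smooth case).

*(a) Assume (2.2), and let $0<\theta<D(\Omega)$ with $\theta\neq r$. If $h\asymp n^{-\min(\theta,r)/(2\beta)}$, the maximal risk of $\widehat f_1$ is $O(n^{-\min(\theta,r)})$. In particular, if $D(\Omega)>r$ and we choose $\theta\in(r,D(\Omega))$, then*
$$\sup_{f\in\mathcal F}E\int_0^b|\widehat f_1(x)-f(x)|^2dx=O\big(n^{-2\beta/(2\beta+2\alpha+1)}\big).$$

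*(b) For any error distribution, put*
$$\bar\theta=\limsup_{l\to\infty}\frac{|\{t\in[-l,l]:\varphi(t)\ne0\}|}{2l}.$$
*Then $R_n\ge n^{-\bar\theta-o(1)}$. Thus the rate $n^{-r}$ is unattainable if $\bar\theta<r$.*

Since $r<1$, part (a) and Example 1 recover the rate in Theorem 4.1 of Delaigle and Meister (2011) for all $\alpha$, $\beta$ and $\nu$. In Example 2 with $\alpha=\beta=2$ and $\theta=1/2$, the function $\varphi$ vanishes on half of the line. The rate is nevertheless $n^{-4/9}$, as it is for Laplace errors.

**Theorem 4.2** (Supersmooth and arbitrary errors). *Put $\kappa=\max(2/\alpha,\,1+1/\alpha)$.*

*(a) Assume (2.3) with $D(\Omega)>0$. If $\alpha\le1$, use $\widehat f_1$ with $h=(4d/\log n)^{1/\alpha}$. If $\alpha>1$, use $\widehat f_2$ with $B_n=\{t\in\Omega:8d|t|^\alpha\le\log n\}$. Then the maximal risk is $O\{(\log n)^{-\beta\kappa}\}$.*

*(b) For any error distribution, choose $t_0>0$ with $|\varphi|\ge1/2$ on $[-t_0,t_0]$. With $B_n=[-t_0,t_0]$, the maximal risk of $\widehat f_2$ is $O\{(\log n)^{-\beta}\}$.*

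*(c) If $|\varphi(t)|\le c_2\exp(-d'|t|^\alpha)$ for all $t$, with $c_2,d',\alpha>0$, then $R_n\ge{\rm const.}\,(\log n)^{-\beta\kappa}$ for large $n$. If $\varphi$ has compact support, then $R_n\ge{\rm const.}\,(\log n)^{-\beta}$ for large $n$.*

**Remark 2.** Remark 3 of Delaigle and Meister (2011) describes the rate $(\log n)^{-2\beta/\alpha}$ as optimal. By Theorem 4.2, for the class $\mathcal F$ and the loss on $[0,b]$ this holds only when $\alpha\le1$. For normal errors the optimal rate is $(\log n)^{-3\beta/2}$.

### 4.2 The exact minimax risk

Define the modulus of continuity
$$\omega_n(b)=\sup\big\{\|g\|_b^2:\ g\in\mathcal F,\ |\varphi g^{\rm ft}|\le\varepsilon\text{ a.e.}\big\},$$
and call the functions $g$ in this supremum *admissible*. For integrable $S\ge0$, define $g_S$ by $g_S^{\rm ft}=O_{(\log S)/2}$ if $\int|\log S(t)|(1+t^2)^{-1}dt<\infty$, and put $g_S=0$ otherwise.

Let $\mathcal K$ be the set of finite sums $K(t)=1+\sum_k\eta_ke^{itx_k}$ with $\eta_k\in\mathbb C$ and $x_k\ge b$. The trigonometric multiplier of Delaigle and Meister (2011) belongs to $\mathcal K$. For $K\in\mathcal K$ and $\mu\ge0$, define an estimator $\widehat f_3$ by
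$$\widehat f_3^{\,\rm ft}=K\ell\,\widehat\Phi/\varphi,\qquad \ell=\big(|K|^2-\mu\Lambda\big)_+/|K|^2,\tag{4.2}$$
with the convention $0/0=0$.

**Theorem 4.3.** *For every error distribution and every $n$,*
$$R_n=\omega_n(b)=\max\Big\{\|g_S\|_b^2:\ S\ge0\text{ even},\ |\varphi|^2S\le\varepsilon^2\text{ a.e.},\ \int S\Lambda\le C\Big\}.$$
*For every $\eta>0$, some estimator of the form (4.2) has maximal risk at most $R_n+\eta$.*

The proof uses least favourable spectra, as in minimax prediction (Hosoya, 1978; Franke, 1985). It also uses the link between risk and moduli of continuity known from optimal recovery (Donoho, 1994). Windows of the type $\ell$ appear in Magaril-Il'yaev and Osipenko (2003).

For periodic gaps, Theorem 4.3 yields the exact order of $R_n$, including at the threshold. Let $0<\theta<1$, $\lambda>0$ and $\Omega=\{t:{\rm dist}(t,\lambda\mathbb Z)\le\theta\lambda/2\}$. Assume that, for all $t$,
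$$c_1w(t)(1+|t|)^{-\alpha}\le|\varphi(t)|\le c_21_\Omega(t)(1+|t|)^{-\alpha},\tag{4.3}$$
where $w$ is $\lambda$-periodic, $0\le w\le1_\Omega$, and $\log w$ is integrable on $\Omega\cap[0,\lambda]$. Example 2 satisfies these conditions.

**Theorem 4.4** (Periodic gaps). *Assume (4.3), and put $J=\lceil\lambda b/(2\pi)\rceil-1$. Then*
$$R_n\asymp\begin{cases}n^{-r}&\text{if }\theta>r,\\ n^{-r}(\log n)^{2J+r}&\text{if }\theta=r,\\ n^{-\theta}(\log n)^{2J}&\text{if }\theta<r.\end{cases}$$

Thus at and below the threshold, the rate depends on the length of the estimation interval.

### 4.3 Optimality in the density and white noise models

Condition (4.1) allows deterministic perturbations, so a lower bound for $R_n$ need not hold in a particular model. We therefore treat two models separately.

Let $R_n^{\rm den}$ be the minimax risk over the probability densities in $\mathcal F$, based on $W_1,\dots,W_n$. All the upper bounds above apply to it. Let $R_n^{\rm wn}$ be the minimax risk over $\mathcal F$ when we observe
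$$dY(x)=(f*f_\delta)(x)\,dx+\varepsilon\,d\mathcal W(x),\qquad x\in\mathbb R,$$
where $\mathcal W$ is a standard Wiener process.

**Theorem 4.5.**

*(a) If $E|\delta|^\eta<\infty$ for some $\eta>0$, then Theorem 4.2(c) holds with $R_n^{\rm den}$ in place of $R_n$.*

*(b) Assume (4.3). Suppose that $\varphi$ is locally absolutely continuous with $|\varphi'(t)|\le c_2(1+|t|)^{-\alpha}$ a.e., and that $P(|\delta-x|\le\rho)\ge c_3(1+x^2)^{-1}$ for all $x$ and some $\rho,c_3>0$. Then $R_n^{\rm den}\asymp n^{-r}$ if $\theta>r$, and $R_n^{\rm den}=n^{-\theta+o(1)}$ if $\theta\le r$.*

*(c) For every error distribution and $0<b'<b$,*
$$c\,\omega_n(b')\le R_n^{\rm wn}\le\max(1,b)\,\omega_n(b),$$
*where $c>0$ depends only on $b-b'$.*

Example 2 satisfies the conditions of (b), because $\sin(\pi k\theta/2)$ cannot be small for two consecutive values of $k$. So the threshold $r$ is sharp for densities too.

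By (c), the rates of Theorems 4.1, 4.2 and 4.4 hold in the white noise model. This includes the logarithmic factors, since $J$ does not change when $b$ decreases slightly. We do not claim that the logarithmic factors in Theorem 4.4 are sharp in the density model.

## 5 Proofs

We write $\lesssim$ for an inequality up to a constant that depends only on the fixed parameters. Put $s=2\alpha+2\beta+1$. Let $L_2^+$ be the set of square-integrable functions vanishing on $(-\infty,0)$.

We use the following standard facts on Hardy spaces of the upper half-plane (Dym and McKean, 1976, Chapter 2).

- The Fourier transform maps $L_2^+$ onto $H^2$, and functions in $H^2$ are the Cauchy integrals of their boundary values.
- If $G\in H^\infty$, then $M_G$ is *causal*: if $g$ vanishes on $(-\infty,x)$, so does $M_Gg$.
- $O_u\in H^\infty$ if $u$ is bounded above, and $O_u\in H^2$ if $e^u\in L_2$.
- If $u$ is even, then $O_u(-t)=\overline{O_u(t)}$. Thus $M_{O_u}$ preserves real functions.

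Let $g\in L_2^+$, $G\in H^\infty$ and $y>0$. Parseval's identity applied to $e^{-yx}M_Gg(x)$ gives
$$\|M_Gg\|_b\le e^{yb}\sup_t|G(t+iy)|\,\|g\|.\tag{5.1}$$
The Cauchy–Schwarz inequality gives
$$(2y)^{1/2}|g^{\rm ft}(t+iy)|\le\min\big\{\|g\|,\ \|g\|_b+e^{-yb}\|g\|\big\}.\tag{5.2}$$

The Cauchy density is a mixture of uniform densities on intervals centred at $0$. Hence Fatou's lemma gives, for any measurable $\Omega$,
$$\liminf_{y\to\infty}\inf_tP_y1_\Omega(t)\ge D(\Omega),\qquad \limsup_{y\to\infty}P_y1_\Omega(0)\le\limsup_{l\to\infty}\frac{|\Omega\cap[-l,l]|}{2l}.\tag{5.3}$$

Next let $G$ be bounded, and let $0\le\ell\le1$ satisfy $\int|G|^2\ell/|\varphi|^2<\infty$. Define $\widehat p^{\,\rm ft}=G\ell\widehat\Phi/\varphi$. We have
$$\ell\widehat\Phi/\varphi-f^{\rm ft}=\ell\,(\widehat\Phi/\varphi-f^{\rm ft})-(1-\ell)f^{\rm ft}.$$
Convexity of $|\cdot|^2$, Parseval's identity and (4.1) therefore give
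$$E\|\widehat p-M_Gf\|^2\le\frac1{2\pi}\int|G|^2\Big\{\frac{\varepsilon^2\ell}{|\varphi|^2}+(1-\ell)|f^{\rm ft}|^2\Big\}.\tag{5.4}$$

Finally, if $g$ is admissible, then $\widehat\Phi\equiv0$ satisfies (4.1) for both $f=g$ and $f=-g$. Since $\|\widehat f-g\|_b^2+\|\widehat f+g\|_b^2\ge2\|g\|_b^2$, we get
$$R_n\ge\omega_n(b).\tag{5.5}$$

### Proof of Theorem 4.1

(a) By (5.3), we can fix $y$ such that $P_y1_\Omega\ge\theta$ everywhere. We have $|k_h(t')-k_h(t)|\le\log(1+|t'-t|)$ and $|1_\Omega-\theta|\le1$. Therefore
$$P_yu_h(t)\ge\frac\beta\theta\Big[k_h(t)\{P_y1_\Omega(t)-\theta\}-\frac1\pi\int\frac{y\log(1+|x|)}{y^2+x^2}\,dx\Big]\ge-A,$$
where $A$ does not depend on $t$ or $h$.

As $u_h$ is bounded, both $G$ and $1/G$ belong to $H^\infty$. So $p=M_Gf\in L_2^+$, and $\widehat f_1-f=M_{1/G}\{(\widehat p-p)1_{[0,\infty)}\}$. By (5.1),
$$\|\widehat f_1-f\|_b\le e^{yb+A}\|\widehat p-p\|.$$

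Put $q=2\beta(1-\theta)/\theta$. Almost everywhere,
$$|G(t)|^2=\begin{cases}\{h(1+|t|)\}^{-q}&\text{if }t\in\Omega_h,\\ \min\{1,h(1+|t|)\}^{2\beta}&\text{if }t\notin\Omega_h.\end{cases}$$
Applying (5.4) with $\ell=1_{\Omega_h}$, we obtain
$$E\|\widehat f_1-f\|_b^2\lesssim h^{2\beta}+n^{-1}h^{-q}\int_{\Omega_h}(1+|t|)^{-q}|\varphi(t)|^{-2}dt.\tag{5.6}$$

Note that $2\alpha+1-q=s(1-r/\theta)$. If $\theta>r$, then (2.2) bounds the last term of (5.6) by a multiple of $n^{-1}h^{-2\alpha-1}$. If $\theta<r$, the integral is bounded and the term is $O(n^{-1}h^{-q})$. Since $2\beta+q=2\beta/\theta$, the stated bandwidth gives the result in both cases.

(b) Let $Z=\{\varphi\ne0\}$, which is a symmetric set. Take $n$ large, and put $L=\log(1/\varepsilon)$ and $G=O_{-L1_Z}$. Fix an integer $m\ge\beta$ and let $\psi(x)=cx^me^{-x}1_{(0,\infty)}(x)$, so that $\psi^{\rm ft}(z)=c\,m!\,(1-iz)^{-m-1}$. For small $c>0$ we have $\psi\in\mathcal F$ and $|\psi^{\rm ft}|\le1$. Then $g=M_G\psi$ is admissible.

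Take $y=2L/b$. By (5.3),
$$(2y)^{1/2}|g^{\rm ft}(iy)|\gtrsim L^{-m-1}\exp\{-L\,P_y1_Z(0)\}\ge\varepsilon^{\bar\theta+o(1)}.$$
On the other hand $e^{-yb}\|g\|\lesssim\varepsilon^2$, and $\bar\theta\le1$. So (5.2) gives $\|g\|_b\ge\varepsilon^{\bar\theta+o(1)}$, and (5.5) completes the proof. ■

### Proof of Theorem 4.2

*Upper bounds.* If $\alpha\le1$ in (a), the last term of (5.6) is $O(n^{-1/2}h^{-q-1})$. The risk is then $O(h^{2\beta})$, as required.

In the remaining cases write $T=T_n$. In (a) with $\alpha>1$ we have $|B_n|\asymp(\log n)^{1/\alpha}$, so $T^2\asymp(\log n)^{1+1/\alpha}$. In (b) we have $T^2\asymp\log n$. In both cases, for large $n$, $B_n\subseteq[-T,T]$ and $|\varphi|\gtrsim n^{-1/8}$ on $B_n$. It suffices to show that the risk of $\widehat f_2$ is $O(T^{-2\beta})$.

The function $F=\Psi f^{\rm ft}$ belongs to $H^2$. Indeed, it is the $L_2$ limit, as $\eta\downarrow0$, of the $H^2$ functions $(1-i\eta z)^{-\beta}F(z)$. By Cauchy's formula and the Cauchy–Schwarz inequality, for $y={\rm Im}\,z>0$,
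$$|\widehat F(z)-F(z)|\le y^{-1/2}\Delta,\qquad \Delta=\big\|\Psi\,(1_{B_n}\widehat\Phi/\varphi-f^{\rm ft})\big\|.$$
Since $|O_{u_n}|^2$ equals $n^{1/4}$ on $B_n$ and $1$ elsewhere,
$$E\Delta^2\lesssim n^{1/4}\,n^{1/4}\,n^{-1}\,T^{2\beta+1}+C\lesssim1.$$

For $z\in\Gamma$ and $t\in B_n$ we have $|t-z|\le2T$. Hence
$$\log|O_{u_n}(z)|\ge\frac{\log n}8\cdot\frac{y|B_n|}{4\pi T^2}=(b+1)y.$$
Also $|1-iz|\ge T$ on $\Gamma$. Thus $|e^{-izx}/\Psi(z)|\le T^{-\beta}e^{-y}$ for $z\in\Gamma$ and $0\le x\le b$.

Define
$$f_T(x)=\frac1{2\pi}\int_{-T}^Te^{-itx}f^{\rm ft}(t)\,dt=\frac1{2\pi}\int_\Gamma e^{-izx}f^{\rm ft}(z)\,dz.$$
The second equality is Cauchy's theorem when $f$ has compact support. It extends to $L_2^+$ by (5.2), because $y^{-1/2}$ is integrable on $\Gamma$. Consequently, for $0\le x\le b$,
$$|\widehat f_2(x)-f_T(x)|\le T^{-\beta}\Delta\int_\Gamma y^{-1/2}e^{-y}|dz|\lesssim T^{-\beta}\Delta.$$
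In the last step we used that, on $\Gamma$, $y$ is at least $2/\pi$ times the arc length to the nearer endpoint. Since $\|f-f_T\|^2\le CT^{-2\beta}$, parts (a) and (b) follow.

*Lower bounds.* Fix $N\ge1$. Choose $T_0\ge1$ such that $|\varphi(t)|\le n^{-N}$ for $|t|\ge T_0$. We can take $T_0\asymp(\log n)^{1/\alpha}$, or $T_0$ constant if $\varphi$ has compact support. Put
$$T=A\max\{T_0,(T_0\log n)^{1/2}\},$$
where the constant $A\ge4$ satisfies $16N/(\pi A^2)\le b/4$. We must show that $R_n\gtrsim T^{-2\beta}$.

Let $\chi$ be smooth and even, with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Let $\psi_0$ be a smooth even probability density supported in $[-b/8,b/8]$. Define
$$u(t)=-N(\log n)\chi(t/T_0),\qquad \psi(x)=\psi_0(x-b/4)\sin\{T(x-b/4)\},\qquad g=M_{O_u}\psi.\tag{5.7}$$
Then $g$ is real and vanishes on $(-\infty,b/8)$. Moreover $|\psi^{\rm ft}|\le1$, and
$$\|g\|\le\|\psi_0\|,\qquad\int|g^{\rm ft}|^2\Lambda\lesssim T^{2\beta},\qquad|\varphi g^{\rm ft}|\le n^{-N}|\psi^{\rm ft}|.\tag{5.8}$$
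So $cT^{-\beta}g$ is admissible for a small constant $c>0$. By (5.5), it remains to show that $\|g\|_b\gtrsim1$.

Fix $y\ge1/2$ such that $e^{-yb/2}\|\psi_0\|\le1/6$. Since $T-2T_0\ge T/2$,
$$\log|O_u(T+iy)|\ge-\frac{16N\,T_0\,y\log n}{\pi T^2}\ge-\frac{yb}4.$$
By the Riemann–Lebesgue lemma, as $n\to\infty$,
$$|\psi^{\rm ft}(T+iy)|=\frac{e^{-yb/4}}2\Big|\int\psi_0(x)e^{-yx}(e^{2iTx}-1)\,dx\Big|\longrightarrow\frac{e^{-yb/4}}2\int\psi_0(x)\cosh(yx)\,dx.$$
The last integral is at least $1$. Thus $|g^{\rm ft}(T+iy)|\ge e^{-yb/2}/3$ for large $n$, and (5.2) gives $\|g\|_b\ge e^{-yb/2}/6$. ■

### Proof of Theorem 4.3

We use the Kolmogorov–Krein prediction theorem (Doob, 1953, Chapter XII, Section 5; Dym and McKean, 1976, Chapter 4). It states that, if $\sigma$ is a finite nonnegative measure on $\mathbb R$ whose absolutely continuous part has density $S$, then
$$\inf_{K\in\mathcal K}\int|K|^2d\sigma=2\pi\|g_S\|_b^2.\tag{5.9}$$

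Let $\mathcal M$ be the set of nonnegative measures with $\int\Lambda\,d\sigma\le C$ and $|\varphi|^2d\sigma\le\varepsilon^2dt$. This set is convex and bounded in mass. It is tight because $\Lambda\to\infty$, and weakly closed because $\Lambda$ and $\varphi$ are continuous. Hence it is weakly compact.

The integral $\int|K|^2d\sigma$ is affine and continuous in $\sigma\in\mathcal M$, and convex in $K$ on the convex set $\mathcal K$. Under these conditions the minimax theorem of Ky Fan (1953, Theorem 2) gives
$$V:=\frac1{2\pi}\inf_{K\in\mathcal K}\max_{\sigma\in\mathcal M}\int|K|^2d\sigma=\frac1{2\pi}\max_{\sigma\in\mathcal M}\inf_{K\in\mathcal K}\int|K|^2d\sigma.$$
The inner infimum on the right is concave in $\sigma$. It is also invariant under reflection of $\sigma$, since $\mathcal K$ is invariant under $K(t)\mapsto\overline{K(-t)}$. So there is a symmetric maximiser. Its density $S$ is even and satisfies the constraints in the theorem, and $V=\|g_S\|_b^2$ by (5.9).

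Every $S$ satisfying those constraints gives an admissible $g_S$. With (5.5), this shows that $V\le\omega_n(b)\le R_n$. It remains to find an estimator (4.2) with maximal risk at most $V+\eta$.

Choose $K\in\mathcal K$ with $\int|K|^2d\sigma\le2\pi(V+\eta)$ for all $\sigma\in\mathcal M$. Consider the linear functional $S\mapsto\int|K|^2S$ on the convex set
$$\mathcal S=\Big\{S\ge0:\ |\varphi|^2S\le\varepsilon^2,\ \int S\Lambda<\infty\Big\}.$$
It is at most $2\pi(V+\eta)$ under the constraint $\int S\Lambda\le C$, and $S=0$ satisfies this constraint strictly. By the Lagrange multiplier theorem, there is $\mu\ge0$ such that
$$\mu C+\int(|K|^2-\mu\Lambda)S\le2\pi(V+\eta)\quad\text{for all }S\in\mathcal S.$$
Take $S=\min(j,\varepsilon^2/|\varphi|^2)$ on $\{|t|\le j,\ |K|^2>\mu\Lambda\}$ and $S=0$ elsewhere, and let $j\to\infty$. With $\ell$ as in (4.2), we find that $\ell=0$ a.e. on $\{\varphi=0\}$, and that
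$$\mu C+\varepsilon^2\int|K|^2\ell/|\varphi|^2\le2\pi(V+\eta).\tag{5.10}$$

Now $|K|^2(1-\ell)\le\mu\Lambda$, and $M_Kf=f+\sum_k\eta_kf(\cdot-x_k)$ equals $f$ a.e. on $[0,b]$. So (5.4) with $G=K$, together with (5.10), gives $E\|\widehat f_3-f\|_b^2\le V+\eta$. ■

We record one consequence of the identity $R_n=V$. If $g_1,\dots,g_N\in L_2^+$ satisfy $\sum_j\int|g_j^{\rm ft}|^2\Lambda\le C$ and $\sum_j|\varphi g_j^{\rm ft}|^2\le\varepsilon^2$, then
$$\sum_j\|g_j\|_b^2\le\frac1{2\pi}\inf_{K\in\mathcal K}\int|K|^2\sum_j|g_j^{\rm ft}|^2\le R_n.\tag{5.11}$$

### Proof of Theorem 4.4

Put $\tau=2\pi/\lambda$, so that $J\tau<b\le(J+1)\tau$. Fix an integer $m>\alpha+\beta+1$.

We identify a bounded analytic function $\sum_k\gamma_k\zeta^k$ on the unit disc with the element of $H^\infty$ obtained by setting $\zeta=e^{i\tau t}$. It acts on $L_2^+$ by $g\mapsto\sum_k\gamma_kg(\cdot-k\tau)$. The function
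$$H(\zeta)=\theta+\sum_{k\ge1}\frac{2\sin(\pi k\theta)}{\pi k}\zeta^k$$
satisfies $0\le{\rm Re}\,H\le1$, and ${\rm Re}\,H(e^{i\tau t})=1_\Omega(t)$ a.e. For $v\ge0$ write
$$e^{-vH(\zeta)}=e^{-\theta v}\sum_{k\ge0}p_k(v)\zeta^k.\tag{5.12}$$
Here $p_0=1$, and $p_k$ is a real polynomial of degree exactly $k$, since $\sin(\pi\theta)\neq0$.

*Upper bounds.* If $\theta>r$, apply Theorem 4.1(a) to the set $\{w\ge\eta\}$ with $\eta>0$ small. From now on let $\theta\le r$. By Theorem 4.3, it suffices to bound $\|g\|_b^2$ for admissible $g$.

*Step 1: an interpolation inequality.* Let $B$ be the bounded outer function on the disc with $|B(e^{i\tau t})|$ equal to $w(t)$ on $\Omega$ and to $1$ elsewhere. Put $G=Be^{vH}$, and let $Q$ be the Taylor polynomial of $1/G$ of degree $J$. By (5.12), the coefficients of $Q$ are $O\{e^{-\theta v}(1+v)^J\}$.

The function $QG-1$ is $\zeta^{J+1}$ times a bounded analytic function. Hence $M_QM_Gg=g$ on $[0,b]$. It follows that, for all $g\in L_2^+$ and $v\ge0$,
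$$\|g\|_b^2\lesssim(1+v)^{2J}\Big\{e^{2(1-\theta)v}\int w^2|g^{\rm ft}|^2+e^{-2\theta v}\|g\|^2\Big\}.\tag{5.13}$$

*Step 2: a causal frequency decomposition.* We use a version of Calderón's reproducing formula. For $T>0$ put
$$\Pi_T(t)=\Big\{\frac{T(1-it)}{(T+1-it)^2}\Big\}^m,\qquad g_T=M_{\Pi_T}g.$$
Then $\Pi_T\in H^\infty$ and
$$|\Pi_T(t)|\le\min\big(|1-it|/T,\ T/|1-it|\big)^m.\tag{5.14}$$
The integral $\int_0^\infty(Tz)^{2m}(T+z)^{-4m}\,dT/T$ is analytic in ${\rm Re}\,z>0$. By scaling, it equals a constant $c_m>0$ for $z>0$. Hence $\int_0^\infty\Pi_T(t)^2\,dT/T=c_m$ for all $t$.

Write $g^\circ=g1_{[0,b]}$. By Parseval's identity and causality,
$$c_m\|g\|_b^2=\int_0^\infty\big\langle M_{\Pi_T}(g_T1_{[0,b]}),\,g^\circ\big\rangle\frac{dT}T\le\int_0^\infty\|g_T\|_b\,\big\|M_{\overline{\Pi_T}}\,g^\circ\big\|\frac{dT}T.$$
By (5.14), $\int_0^\infty|\Pi_T(t)|^2\,dT/T\lesssim1$ uniformly in $t$. The Cauchy–Schwarz inequality therefore gives
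$$\|g\|_b^2\lesssim\int_0^\infty\|g_T\|_b^2\,\frac{dT}T.\tag{5.15}$$

*Step 3: summation.* Let $g$ be admissible and put $\bar T=\max(1,T)$. From (4.3) and (5.14),
$$\int w^2|g_T^{\rm ft}|^2\lesssim\frac1n\int|\Pi_T(t)|^2(1+|t|)^{2\alpha}dt\lesssim\frac{T^{2\alpha+1}}n,\qquad\int_0^\infty\bar T^{2\beta}\|g_T\|^2\frac{dT}T\lesssim1.$$
Let $2\le T_*\le n$. For $T\le T_*$, apply (5.13) to $g_T$ with $v=(\beta/\theta)\log(T_*/\bar T)$. For $T>T_*$, use $\|g_T\|_b\le\|g_T\|$. With $q=2\beta(1-\theta)/\theta$, (5.15) gives
$$\|g\|_b^2\lesssim(\log n)^{2J}\Big\{T_*^{-2\beta}+n^{-1}T_*^q\int_0^{T_*}\bar T^{-q}\,T^{2\alpha}\,dT\Big\}.$$
If $\theta=r$, then $q=2\alpha+1$ and the integral is $O(\log n)$. In that case take $T_*=(n/\log n)^{1/s}$. If $\theta<r$, the integral is bounded, and we take $T_*=n^{\theta/(2\beta)}$. These choices give the stated upper bounds.

*Lower bounds.* Let $\psi\ne0$ be the $(m+1)$th derivative of a smooth real function with compact support in $(0,b-J\tau)$. Then
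$$|\psi^{\rm ft}(t)|+|(\psi^{\rm ft})'(t)|\lesssim\min(|t|,1/|t|)^m.\tag{5.16}$$
For integers $j\ge0$ and for $v\ge0$, put $\psi_j(x)=2^{j/2}\psi(2^jx)$ and $g_{j,v}=2^{-j\beta}M_{\exp(-vH)}\psi_j$. These functions are real. By (4.3) and (5.16),
$$\int|g_{j,v}^{\rm ft}|^2\Lambda\lesssim1,\qquad|\varphi(t)g_{j,v}^{\rm ft}(t)|^2\lesssim e^{-2v}2^{-js}\min\big(|t|/2^j,\ 2^j/|t|\big)^2.\tag{5.17}$$
The translates $\psi_j(\cdot-k\tau)$ have disjoint supports, which lie in $[0,b]$ for $k\le J$ and outside it for $k>J$. So (5.12) gives
$$\|g_{j,v}\|_b^2=2^{-2j\beta}e^{-2\theta v}\|\psi\|^2\sum_{k=0}^Jp_k(v)^2\asymp2^{-2j\beta}e^{-2\theta v}(1+v)^{2J}.\tag{5.18}$$

If $\theta>r$, take $v=0$ and $2^{js}\asymp n$. If $\theta<r$, take $j=0$ and $e^{2v}=n$. In each case a small constant multiple of $g_{j,v}$ is admissible, and (5.18) is the required bound.

If $\theta=r$, let $N=\lfloor(\log_2n)/(2s)\rfloor$. For $0\le j<N$ define $v_j$ by $e^{2v_j}=n2^{-js}/N$, so that $v_j\asymp\log n$. The last factor in (5.17) has a bounded sum over $j$. Hence, for small $c>0$, the functions $cN^{-1/2}g_{j,v_j}$ satisfy the hypotheses of (5.11). Since $rs=2\beta$,
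$$R_n\gtrsim\frac1N\sum_{j<N}2^{-2j\beta}\Big(\frac{N2^{js}}n\Big)^r(\log n)^{2J}\asymp n^{-r}(\log n)^{2J+r}.\qquad■$$

### Proof of Theorem 4.5

Let $f_0(x)=\sigma x^{-2}e^{-\sigma/x}1_{(0,\infty)}(x)$. This is a smooth density with all derivatives in $L_2$. By scaling, $\int|f_0^{\rm ft}|^2\Lambda\le C/4$ for a large fixed $\sigma$. For each $x_1>0$ we have $f_0(x)\gtrsim(1+x^2)^{-1}$ on $[x_1,\infty)$.

We use two standard lower bounds (Tsybakov, 2009, Chapter 2).

- *Le Cam's lemma.* If the laws of the sample under two densities have total variation distance at most $1/2$, then the minimax risk is at least a constant times their squared $\|\cdot\|_b$ distance.
- *Assouad's lemma.* Consider densities $f_0+\sum_k\xi_kg_k$ with $\xi_k\in\{0,1\}$, where the $g_k$ have disjoint supports. If the same total variation bound holds whenever a single $\xi_k$ is changed, then the minimax risk is at least a constant times $\sum_k\|g_k\|_b^2$.

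(a) We may assume $\eta\le1$. Take $g$ from (5.7), with $N=2+1/\eta$. Then $\int g=0$ will follow from $\psi^{\rm ft}(0)=0$ once we show that, uniformly in $n$,
$$|g(x)|\lesssim(1+x^2)^{-1}.\tag{5.19}$$

On the real line, $O_u(t)=\exp\{-N(\log n)H_0(t/T_0)\}$, where $H_0$ is the boundary value of $(\pi i)^{-1}\int\chi(x)(x-z)^{-1}dx$. The function $H_0$ is smooth, and $|H_0^{(j)}(t)|\lesssim(1+|t|)^{-j-1}$. So the first two derivatives of the exponent are bounded by a multiple of
$$\frac{T_0\log n}{(T_0+|t|)^2}\le\frac{T^2}{(1+|t|)^2}\le\big(1+\big||t|-T\big|\big)^2.$$
Also $|O_u|\le1$, while $\psi^{\rm ft}$ and its first two derivatives are $O\{(1+||t|-T|)^{-6}\}$. Hence $g^{\rm ft}$ and $(g^{\rm ft})''$ are bounded in $L_1$, which proves (5.19).

Since $g$ vanishes on $(-\infty,b/8)$, it follows that $f_0+cT^{-\beta}g$ is a density in $\mathcal F$ for small $c>0$. For $l\ge1$, (5.8), (5.19) and Markov's inequality give
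$$\int|g*f_\delta|\le(2l)^{1/2}\|g*f_\delta\|+\int_{|x|>l/2}|g|+P(|\delta|>l/2)\int|g|\lesssim l^{1/2}n^{-N}+l^{-\eta}.$$
With $l=n^{2/\eta}$ this is $O(n^{-2})$. So the laws of the sample under $f_0$ and $f_0+cT^{-\beta}g$ have total variation distance $O(1/n)$. Since $\|g\|_b\gtrsim1$, Le Cam's lemma gives $R_n^{\rm den}\gtrsim T^{-2\beta}$.

(b) The upper bounds follow from Theorems 4.3 and 4.4. It remains to show that $R_n^{\rm den}\gtrsim n^{-r}$ and $R_n^{\rm den}\ge n^{-\theta-o(1)}$.

As $f_0$ is bounded below on $[1,1+2\rho]$, the condition on $\delta$ gives $(f_0*f_\delta)(x)\gtrsim(1+x^2)^{-1}$. Let $f\ge f_0/2$ and $f+g$ be densities. By Parseval's identity, the chi-squared divergence between the corresponding laws of one observation satisfies
$$\int\frac{(g*f_\delta)^2}{f*f_\delta}\lesssim\int(1+x^2)(g*f_\delta)^2\lesssim\int_\Omega(1+|t|)^{-2\alpha}\big\{|g^{\rm ft}|^2+|(g^{\rm ft})'|^2\big\}.\tag{5.20}$$
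If this divergence is a sufficiently small multiple of $1/n$, the laws of the sample have total variation distance at most $1/2$. Below, $\psi$ is the function in (5.16) and $c>0$ is a small constant.

First take an integer $N\asymp n^{1/s}$, and put $g_k(x)=cN^{-\beta}\psi(Nx-kb)$ for integers $N/2\le k<N$. These functions integrate to zero and have disjoint supports in $[b/2,b]$. Any subsum has $L_2$ norm $O(cN^{-\beta})$, and its $m$th derivative has norm $O(cN^{m-\beta})$. Since $|t|^{2\beta}\le N^{2\beta}+N^{2\beta-2m}|t|^{2m}$, all the functions $f_0+\sum_k\xi_kg_k$ are densities in $\mathcal F$, and they are at least $f_0/2$.

By (5.16), the right side of (5.20) is $O(c^2N^{-s})$ for $g=\pm g_k$. Assouad's lemma gives $R_n^{\rm den}\gtrsim N\cdot N^{-2\beta-1}\asymp n^{-r}$.

Next fix $\theta'\in(\theta,1)$. Choose a smooth, even, $\lambda$-periodic function between $1_\Omega$ and $1$, with mean at most $\theta'$. It equals ${\rm Re}\,H_1(e^{i\tau t})$, where $H_1$ is analytic in the disc, smooth up to the boundary, and has real Taylor coefficients. Put $v=(\log n)/2$ and write $e^{-vH_1(\zeta)}=\sum_k\gamma_k\zeta^k$. Then $\gamma_0\ge n^{-\theta'/2}$. Two integrations by parts on the circle give $|\gamma_k|\lesssim v^2(1+k)^{-2}$. Define
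$$g=cv^{-2}\sum_{k\ge0}\gamma_k\psi(\cdot-k\tau).$$
Then $|g|\le f_0/2$, $\int g=0$ and $|g^{\rm ft}|\le cv^{-2}|\psi^{\rm ft}|$. So $f_0+g$ is a density in $\mathcal F$.

On $\Omega$ we have $|g^{\rm ft}(t)|+|(g^{\rm ft})'(t)|\lesssim cn^{-1/2}(1+|t|)^{-m}$. Hence (5.20) is $O(c^2/n)$. Le Cam's lemma gives
$$R_n^{\rm den}\gtrsim\|g\|_b^2\gtrsim n^{-\theta'}(\log n)^{-4}.$$
As $\theta'$ can be arbitrarily close to $\theta$, this proves (b).

(c) Take $K$ and $\ell$ as in (5.10), and define $k\in L_2$ by $k^{\rm ft}=K\ell/\varphi$. The estimator $\int k(x-x')\,dY(x')$ has mean $M_{K\ell}f(x)$ and variance $\varepsilon^2\|k\|^2$. Its risk is at most
$$\frac1{2\pi}\int|K|^2\Big\{(1-\ell)^2|f^{\rm ft}|^2+\frac{b\,\varepsilon^2\ell^2}{|\varphi|^2}\Big\}\le\max(1,b)\{\omega_n(b)+\eta\}.$$
Letting $\eta\to0$ proves the upper bound.

For the lower bound, let $g$ be admissible. Fix a smooth real $\psi\neq0$ with compact support in $(0,b-b')$. Let $e_1,e_2,\dots$ be the products of $\psi$ with the real orthonormal trigonometric basis of that interval. The rapid decay of $\psi^{\rm ft}$ gives $A:=\sup_t\sum_j|e_j^{\rm ft}(t)|<\infty$. For $\xi\in[-1,1]^N$ put
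$$f_\xi=A^{-1}\sum_{j\le N}\xi_j\,g*e_j.$$
Then $|f_\xi^{\rm ft}|\le|g^{\rm ft}|$, so $f_\xi\in\mathcal F$. The Fisher information matrix $I$ of this Gaussian linear model satisfies
$$\xi^TI\xi=\varepsilon^{-2}\|f_\xi*f_\delta\|^2\le A^{-2}\Big\|\sum_j\xi_je_j\Big\|^2\le A^{-2}\|\psi\|_\infty^2|\xi|^2.$$

Give the $\xi_j$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes mean squared error for a linear functional $a^T\xi$, $a\ne0$, is at least
$$\frac{|a|^4}{a^TIa+\pi^2|a|^2}\ge\frac{|a|^2}{A^{-2}\|\psi\|_\infty^2+\pi^2}.$$
Apply this to $f_\xi(x)$, integrate over $x\in[0,b]$ and let $N\to\infty$. By Parseval's identity for the trigonometric basis,
$$R_n^{\rm wn}\ge\frac{\int_0^b\!\int g(x-x')^2\psi(x')^2\,dx'\,dx}{\|\psi\|_\infty^2+\pi^2A^2}\ge\frac{\|\psi\|^2\,\|g\|_{b'}^2}{\|\psi\|_\infty^2+\pi^2A^2}.$$
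Taking the supremum over admissible $g$ completes the proof. ■
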